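\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{Exclusive Queueing Process with General Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arita and Yanagisawa solved the M/M/1 queue with excluded volume. They found that a fast server attains exactly the maximal current $\alpha_*$ of the exclusion process, and that the queue is then stable even at full load. We study this model with general service times and renewal arrivals, for the parallel update with hopping probability $0<p<1$. The interarrival law is assumed to charge $1$ and to have unbounded support. For stationary ergodic service times of finite mean, we bound the loss of capacity above and below by one variational formula, taken with two different constants. In particular, sufficiently rare independent delays $U$ cost no capacity if and only if $\sup_s s^3\Prob(U>s)<\infty$. For independent service and interarrival times with finite third moments, we also treat the critical line itself, away from the corner where its two parts meet. The curved part has no stationary state. The straight part has one if the interarrival variance is less than $3/2$ times its Bernoulli value, and none if it is greater. For Bernoulli arrivals, the average length diverges at the straight part with exponent $1/2$.
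\end{abstract}

\section{Introduction}

The basic laws of queueing theory depend very little on the distribution of the service time. Let us recall them for the discrete-time M/G/1 queue. Customers arrive with probability $\alpha$ per step and need independent service times distributed as $S$. A stationary state exists exactly when $\alpha<1/\E S$. The average waiting time is given by the Pollaczek--Khinchine formula
\[
 \frac{\alpha\,\E[S(S-1)]}{2(1-\alpha\E S)} .
\]
Thus the capacity depends only on the first moment, full load is unstable, and the averages diverge with exponent $1$ when $\E S^2<\infty$.

In the exclusive queueing process \cite{A,AY}, the customers walk to the server as in the totally asymmetric simple exclusion process (TASEP), with hopping probability $p$. For geometric service with parameter $\beta$, Arita and Yanagisawa \cite{AY} derived the stationary state from the matrix product solution of the open TASEP \cite{ERS}. With $\beta_c=1-\sqrt{1-p}$, it exists exactly when
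\begin{equation}\label{AY}
 \alpha\le\alpha_*:=\frac{1-\sqrt{1-p}}2\quad(\beta>\beta_c),\qquad
 \alpha<\frac{\beta(p-\beta)}{p-\beta^2}\quad(\beta\le\beta_c).
\end{equation}
The critical line has a curved part and a straight part. On the straight part the three classical laws fail. The capacity does not depend on the server, full load is stable, and the averages diverge as $(\alpha_*-\alpha)^{-1/2}$. Later studies of the dynamics \cite{AS13,AS15} also use geometric service. It is natural to ask which of these findings are caused by the excluded volume and which by the solvability.

The question is related to the pinning of a directed path at a wall \cite{Kar}. For geometric or exponential wall weights, that problem is exactly solved \cite{BR,DDY,DZ}. For general weights, Ginsburg \cite{Gin} described the pinned phase, assuming that the wall increases the growth rate. An attractive line in the bulk always increases it \cite{BSS}. Comparison with the solvable case gives bounds for some service laws with exponential tails, but cannot establish a straight part for heavier tails.

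In this paper we treat general service times. Our main finding is that the gaps between customers absorb, at no cost, a delay of order $\ell^{1/3}$ every $\ell$ customers, and that they do so on all scales $\ell$ at once. This gives two-sided bounds on the capacity for every stationary ergodic service sequence of finite mean (Theorem \ref{th:cap}). For independent service times, the existence of a straight part is decided by the weak third moment. We then show, under moment conditions and away from the corner of the critical line, that stability at full load and the exponent $1/2$ do not depend on solvability (Theorem \ref{th:crit}). Stability at full load does depend on the variance of the arrivals, and we find the threshold.

The exact input to our proofs is the stationary measure of last-passage percolation on a strip, due to Barraquand, Corwin and Yang \cite{BCY}. The service times are handled by a renormalization argument. A variational problem of the same type as ours, with a concave cost for each gap, appears in Torri's heavy-tailed pinning model \cite{Tor}.

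The paper is arranged as follows. Section \ref{model} defines the model. Section \ref{stat} identifies the critical arrival rate, and Sect.~\ref{phase} estimates it. Section \ref{crit} treats the critical line and the average values. Section \ref{conc} contains concluding remarks. The calculations on the strip are in the Appendices.

\section{Model}\label{model}

The sites are numbered $1,2,\dots$ from the server, and the chain is initially empty. Customer $n\ge1$ appears at an integer time $A_n$ on site $L+1$. Here $L$ is the position of the last customer at time $A_n-1$, and $L=0$ for the empty chain. In each step, every customer on a site $x\ge2$ hops with probability $p\in(0,1)$, provided that site $x-1$ is empty at the beginning of the step. Customer $n$ leaves $S_n\ge1$ steps after reaching site 1.

We assume throughout that arrivals, services and hopping attempts are independent of each other, and that:
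\begin{itemize}
\item the $\tau_n=A_n-A_{n-1}$ are i.i.d.\ positive integers with mean $1/\alpha$, unbounded support and $\Prob(\tau_n=1)>0$;
\item the sequence $(S_n)$ is stationary and ergodic with finite mean.
\end{itemize}
Geometric $\tau_n$ are called Bernoulli arrivals. If the $S_n$ are also i.i.d.\ geometric, we have the model of \cite{AY}. We extend all sequences to $n\in\mathbb Z$ and put
\[
 V_n=S_n-1,\quad a=\sqrt{1-p},\quad m=\frac a{1-a},\quad \lambda=2m,\quad \mu=1+m .
\]
Then $1/\alpha_*=2\mu=2+\lambda$. We write $\|\cdot\|_q$ for the $L^q$ norm, and $c,C$ for positive constants which may change from line to line.

A \emph{cell} $(i,j)$, with $i\ge j$, has column $i$, row $j$ and \emph{depth} $i-j$. It is \emph{visited} if customer $i$ ever occupies site $i-j+1$. Let $T(i,j)$ be the time at which the customer leaves that site, and put $T=-\infty$ on the other cells. The departure and sojourn times are $T_n=T(n,n)$ and $W_n=T_n-A_n$.

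Let $w(i,j)$, $i>j$, be independent with $\Prob(w=k)=(1-a^2)a^{2k}$, $k\ge0$, and put $w(i,i)=0$. These variables count failed hopping attempts. By the entry rule, a cell with $i>j$ is visited if and only if $T(i-1,j)\ge A_i$. On visited cells we therefore have
\begin{equation}\label{rec}
\begin{split}
 T(i,j)&=1+w(i,j)+\max\{T(i-1,j),T(i,j-1)\}\qquad(i>j),\\
 T(i,i)&=1+V_i+\max\{A_i,T(i,i-1)\}.
\end{split}
\end{equation}
By induction, $T$ increases with the service times. The same is then true of the length $L$ and of the number $N$ of customers at any given time.

A \emph{path} is a sequence of cells with steps $(1,0)$ and $(0,1)$. Given a path from a visited cell $z$, start a \emph{clock} at $T(z)$. Advance it by $1+w(i,j)$ at each later cell with $i>j$, and by $1+V_i$ at each later cell $(i,i)$. Equation \eqref{rec} has two consequences.
\begin{itemize}
\item[(P1)] Suppose the clock shows at least $A_i$ whenever the path is about to enter a new column $i$. Then these customers $i$ find the chain occupied, and $T$ is at least the clock along the path.
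\item[(P2)] Every visited cell is the end of a path of visited cells along which $T$ equals the clock. This path starts at $(k,k)$, where $k$ is the first customer of the busy period, so that $T_k=A_k+S_k$.
\end{itemize}

The \emph{contacts} of a path $\pi$ are the $i$ with $(i,i)\in\pi$. Let $w(\pi)$ be the sum of $w$ over its cells other than the first. By a path from $u$ to $v$ we mean one from $(u,u)$ to $(v,v)$. Taking maxima over these paths, define
\[
 G(u,v)=\max_\pi w(\pi),\qquad
 G^V(u,v)=\max_\pi\Big[w(\pi)+\sum_{\text{contacts }i>u}V_i\Big].
\]
Both are superadditive. By Kingman's theorem, almost surely
\begin{equation}\label{g}
 \lim_n\frac{G^V(0,n)}n=\lim_n\frac{G^V(-n,0)}n=\sup_n\frac{\E G^V(0,n)}n=:g(V).
\end{equation}
This definition makes sense for real $V_n\ge0$ as well. Lemma \ref{est} below gives $g(0)=\lambda$, so that $\lambda\le g(V)\le\lambda+\E V$.

\section{Stationary state}\label{stat}

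Let $\nu$ be the number of customers in the first busy period. For i.i.d.\ service times the process regenerates at the start of each busy period, and we say that it has a \emph{stationary state} if $\E\nu<\infty$. We write $\langle\cdot\rangle$ for stationary averages. The following theorem is a form of the saturation rule \cite{Loy,BF}.

\begin{theorem}\label{th:sat}
Put $\alpha_c=1/(2+g(V))$. If $\alpha<\alpha_c$, the sojourn times are tight, and for i.i.d.\ service times a stationary state exists. If $\alpha>\alpha_c$, then $T_n/n\to1/\alpha_c$ almost surely, so the queue diverges.
\end{theorem}

\begin{proof}
Let $\alpha<\alpha_c$. By (P2),
\[
 W_n\le\sup_{-\infty<k\le n}\big[S_k+2(n-k)+G^V(k,n)-(A_n-A_k)\big].
\]
The right-hand side is stationary in $n$, and finite by \eqref{g}. This proves tightness. Hence $\Prob(\tau_{n+1}>W_n)$, the probability that customer $n+1$ starts a busy period, is bounded below. In the i.i.d.\ case the renewal theorem gives $\E\nu<\infty$.

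Let $\alpha>\alpha_c$, and take $M$ so large that $e_M:=2+\E G^V(0,M)/M>1/\alpha$. Put
\[
 \Sigma_{n,k}=\sum_{i=0}^{k-1}\big[2M+G^V(n+iM,n+iM+M)\big],\qquad
 B_n=\sup_{k\ge0}\big[A_{n+(k+1)M}-A_n-\Sigma_{n,k}\big].
\]
By the ergodic theorem, $\Sigma_{n,k}/(kM)$ has a limit with mean $e_M$. With positive probability this limit is at least $e_M$, and then $B_n<\infty$. The variables $\tau_n$ and $w(n,n-1)$ are independent of these quantities. So with positive probability we have in addition $\tau_n=1$ and $w(n,n-1)\ge B_n$. By ergodicity, all this happens for some $n\ge2$ almost surely.

Such a customer $n$ visits site 2, so $W_n\ge B_n$. Induction with (P1) gives
\[
 T_{n+kM}\ge T_n+\Sigma_{n,k}\ge A_{n+(k+1)M}\qquad(k\ge0).
\]
Thus the busy period never ends, and $\liminf_i T_i/i\ge e_M$. Let $M\to\infty$. The matching upper bound follows from (P2) and \eqref{g}.
\end{proof}

\section{Phase diagram}\label{phase}

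The time lost per customer, compared with the maximal current, is
\[
 \frac1{\alpha_c}-\frac1{\alpha_*}=g(V)-\lambda .
\]
We compare it with two quantities which involve only the service times:
\begin{gather*}
 \Psi_n(c)=\max_{0=i_0<\dots<i_k=n}\ \sum_{j=1}^k\big[V_{i_j}-c\,(i_j-i_{j-1})^{1/3}\big],
 \qquad \psi(c)=\lim_n\frac{\E\Psi_n(c)}n,\\
 \Phi(c)=\sup_{s\ge0}\big\{\E[V;V>s]-c\,\Prob(V>s)^{2/3}\big\}.
\end{gather*}
The limit exists by superadditivity, and $\psi,\Phi\ge0$.

\begin{theorem}\label{th:cap}
There are constants $0<c_1<c_2$, depending only on $p$, such that every stationary ergodic sequence $V_n\ge0$ of finite mean satisfies
\begin{equation}\label{main1}
 \psi(c_2)\le g(V)-\lambda\le\psi(c_1).
\end{equation}
If the $V_n$ are i.i.d., then also
\begin{equation}\label{main2}
 \Phi(c_2)\le g(V)-\lambda\le\Phi(c_1).
\end{equation}
\end{theorem}

Let us look at three consequences before giving the proof.

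\emph{Periodic breaks.} Suppose $V_n=s$ for every $\ell$-th customer, with a uniform phase, and $V_n=0$ otherwise. Then $\psi(c)=(s-c\ell^{1/3})^+/\ell$. The breaks cost nothing if $s\le c_1\ell^{1/3}$, and they lower the capacity if $s>c_2\ell^{1/3}$.

\emph{The straight part.} For i.i.d.\ $V$, define
\[
 t_c=\sup\{t\ge0:g(tV)=\lambda\},\qquad \|V\|_{3,\infty}=\sup_s s\,\Prob(V>s)^{1/3}.
\]
Since $g(tV)$ is continuous and increasing in $t$, we have $\alpha_c=\alpha_*$ exactly when $t_c\ge1$. We call $t_c>1$ the \emph{straight part}, $t_c=1$ the \emph{corner} and $t_c<1$ the \emph{curved part}. From \eqref{main2} and
\[
 s\Prob(V>s)\le\E[V;V>s]\le\tfrac32\|V\|_{3,\infty}\Prob(V>s)^{2/3}
\]
we obtain
\begin{equation}\label{tc}
 \frac{2c_1}{3\|V\|_{3,\infty}}\le t_c\le\frac{c_2}{\|V\|_{3,\infty}} .
\end{equation}

For example, let each customer independently suffer a delay $V=U$ with probability $\varepsilon$, and none otherwise. Then $\|V\|_{3,\infty}=\varepsilon^{1/3}\|U\|_{3,\infty}$, and so
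\[
 \alpha_c=\alpha_*\ \text{for all small }\varepsilon
 \quad\Longleftrightarrow\quad \sup_s s^3\Prob(U>s)<\infty .
\]
If $\Prob(U>s)\asymp s^{-\gamma}$ with $1<\gamma<3$, the substitution $s=y\varepsilon^{-1/(3-\gamma)}$ in $\Phi$ gives
$\alpha_*-\alpha_c\asymp\varepsilon^{2/(3-\gamma)}$ as $\varepsilon\to0$.

\emph{Perturbations of the solvable case.} Let $V_\beta$ correspond to geometric service with $\beta>\beta_c$. For $t>1$ close to 1, we have $\E(tV_\beta-x)^+\le\E(V_{\beta_c}-x)^+$ for all $x\ge0$. This follows from the exponential decay rates for large $x$, and by continuity for bounded $x$. Now $G^V$ is increasing and convex in each $V_i$, and $g(V_{\beta_c})=\lambda$ by \eqref{AY} and Theorem \ref{th:sat}. Hence $t_c(V_\beta)>1$. Moreover $1/t_c$ is subadditive in $V$, because $g$ is convex. By \eqref{tc}, we still have $t_c>1$ after adding any i.i.d.\ delay of sufficiently small weak third moment.

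\medskip
We now turn to the proof. It uses two lemmas which do not involve $V$.

Let $K\ge2$ be even, or $K=\infty$. The \emph{strip of width $K$} consists of the cells of depth at most $K$, with $w$ reset to 0 at depth $K$. Let $G_K$ be the version of $G$ in this strip. It increases with $K$, and $G_\infty=G$. Its maximizing paths are called \emph{geodesics}. Put
\[
 \bar G_K(u,v)=G_K(u,v)-\lambda(v-u),\qquad
 X_K(n)=\max_{0\le u\le v\le n}\big(-\bar G_K(u,v)\big).
\]
Let $\bar w(\pi)$ be $w(\pi)$ minus $m$ times the number of steps. For $K<\infty$, let $\Xi_K(n)$ be the maximum of $\bar w(\pi)$ over the paths in the strip which leave column 0 at their first step and end in column $n$. Note that $\Xi_K(n)\ge\bar G_K(0,n)$.

\begin{lemma}\label{est}
There are numbers $\kappa_K>0$ with $K\kappa_K\to\kappa:=\frac{3(1+a)}{2(1-a)}$ such that the following hold for $n,q\ge1$ and finite $K$. The constants depend only on $p$ and $q$.
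\begin{itemize}
\item[(a)] $-C\sqrt K\le\E\bar G_K(0,n)+\kappa_Kn\le0$ and $\E\,\Xi_K(n)\le-\kappa_Kn+C\sqrt K$.
\item[(b)] $\|\bar G_\infty(0,n)^+\|_q\le Cn^{1/3}$ and $\|\Xi_K(n)^+\|_q\le C(n^{1/3}+\sqrt K)$.
\item[(c)] $\|X_K(n)\|_q\le C(n^{1/3}+n/K)$. This holds also for $K=\infty$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{nocontact}
For every $r\in\mathbb N$ and $\epsilon>0$ there are $\eta>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ and $\ell^{2/3}\le K\le\infty$. With probability at least $1-\epsilon$,
\[
 G_K(u,u')-G_K(u,v)-G_K(v,u')>\eta\,\ell^{1/3}
\]
for all $0\le u<v<u'\le r\ell$ with $v-u\ge\ell$ and $u'-v\ge\ell$.
\end{lemma}

These are proved in Appendices \ref{appb} and \ref{appc}. The second says that a nearly optimal path has contacts only near its ends. We iterate this statement over all scales.

Fix $r=10^{12}$, and take $\eta,\ell_0$ from Lemma \ref{nocontact} with $\epsilon=r^{-8}/2$. Put $\ell_k=\ell_0r^k$. A \emph{block} of level $k$ is a set $\{i\ell_k,\dots,(i+1)\ell_k-1\}$. For $k\ge1$ it has $r$ \emph{children} of level $k-1$. A path \emph{touches} a block if it has a contact there. For a path from $u$ to $v$ in the strip of width $K$, define its \emph{deficit} by $\df(\pi)=G_K(u,v)-w(\pi)\ge0$.

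Give each block $I$ a reward $\xi_I\ge0$, and put
\[
 Q_J=\max_\pi\Big[\sum_{I\subseteq J,\ \pi\text{ touches }I}\xi_I-\df(\pi)\Big].
\]
The maximum is over the paths in the strip from $u$ to $v$, for all $u\le v$ in the block $J$.

\begin{proposition}\label{RG}
There is $\epsilon_0=\epsilon_0(p)>0$ with the following property. Suppose that each $\xi_I$ is a function of the $w(i,j)$ with $i,j\in I$ and of i.i.d.\ variables $V_i$, $i\in I$. Suppose also that $\|\xi_I\|_4\le\epsilon|I|^{1/3}$ for all $I$, where $\epsilon\le\epsilon_0$. Then
\[
 \|Q_J\|_4\le2\epsilon|J|^{1/3}\qquad\text{whenever }|J|^{2/3}\le K\le\infty .
\]
\end{proposition}

\begin{proof}
At level 0 we have $Q_J=\xi_J$. Let $J$ have children $I$ of length $\ell$, and assume that $\|Q_I\|_4\le y:=2\epsilon\ell^{1/3}$. These $Q_I$ are independent.

Take a maximizing path $\pi$ for $Q_J$. In each touched child, replace the piece between the first and last contacts by a geodesic. The new path $\hat\pi$ touches the same children. Its deficit is $\df(\pi)$ minus the deficits of the replaced pieces. Therefore
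\begin{equation}\label{sub}
 \xi_J\le Q_J\le\xi_J+\sum_{I\text{ touched}}Q_I-\df(\hat\pi).
\end{equation}
In particular $\df(\hat\pi)\le\sum_IQ_I$.

Let $E$ be the event that $\sum_IQ_I>\eta\ell^{1/3}$, or that the conclusion of Lemma \ref{nocontact} fails in $J$. For small $\epsilon_0$ we have $\Prob(E)\le2r\epsilon_0/\eta+r^{-8}/2\le r^{-8}$. Outside $E$, the path $\hat\pi$ touches at most four children. Indeed, if it touched five, a contact in the third would be at distance at least $\ell$ from both ends, and this would force $\df(\hat\pi)>\eta\ell^{1/3}$.

Let $Q'\ge Q''$ be the two largest of the $Q_I$. We have shown that
\[
 Q_J\le\xi_J+4Q'+r\one_EQ''.
\]
Clearly $\|Q'\|_4\le r^{1/4}y$. By independence, $\E(Q'')^8\le\sum_{I\ne I'}\E Q_I^4\,\E Q_{I'}^4\le r^2y^8$. Hence $\|r\one_EQ''\|_4\le r\Prob(E)^{1/8}\|Q''\|_8\le r^{1/4}y$. Since $5r^{1/4}=r^{1/3}/2$, we conclude that
\[
 \|Q_J\|_4\le\epsilon|J|^{1/3}+5r^{1/4}y=2\epsilon|J|^{1/3}.\qedhere
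\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cap}]
\emph{Lower bounds.} By Lemma \ref{est}(c), $\E G(0,n)\ge\lambda n-c_2n^{1/3}$ for a suitable $c_2$. Join the points of an optimal sequence for $\Psi_n(c_2)$ by geodesics. These points are independent of $w$, so $\E G^V(0,n)\ge\lambda n+\E\Psi_n(c_2)$. Next, choose as points the $i$ with $V_i>s$, together with $0$ and $n$. Since $\sum_j(i_j-i_{j-1})^{1/3}\le k^{2/3}n^{1/3}$, the ergodic theorem gives $\psi(c_2)\ge\Phi(c_2)$.

\emph{Upper bound in \eqref{main1}.} Take $K=\infty$, $n=\ell_k-1$, $J=\{0,\dots,n\}$ and the deterministic rewards $\xi_I=\epsilon_0|I|^{1/3}$. Consider a path from $0$ to $n$ with contacts $i_0<i_1<\cdots$. Charge a gap $i_j-i_{j-1}\in[\ell_h,\ell_{h+1})$ to the block of level $h$ containing $i_j$. Since $i_j$ is the first contact in that block, no block is charged twice. Charge a gap shorter than $\ell_0$ to the block of level 0 containing $i_j$. Each such block receives at most $\ell_0$ of these. Hence, for a small $c_1>0$,
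\[
 c_1\sum_j(i_j-i_{j-1})^{1/3}\le\sum_{I\subseteq J\text{ touched}}\xi_I .
\]
It follows that $G^V(0,n)\le G(0,n)+\Psi_n(c_1)+Q_J$ for every sequence $V$. Take expectations, apply Proposition \ref{RG}, divide by $n$ and let $k\to\infty$.

\emph{Upper bound in \eqref{main2}.} First suppose $\|V\|_{3,\infty}\le c_1$. Put $s_k=c_1\ell_k^{1/3}$ and $s_{-1}=0$. For a block of level $k$, let
\[
 \xi_I=\sum_{i\in I}V_i\,\one\{s_{k-1}<V_i\le s_k\}.
\]
The number of nonzero terms is binomial with mean at most $\max(r,\ell_0)$. Thus $\|\xi_I\|_4\le Cc_1|I|^{1/3}$. After decreasing $c_1$, Proposition \ref{RG} applies. With $n$ and $J$ as above,
\[
 \E G^V(0,n)\le\E G(0,n)+\E Q_J+n\E[V;V>s_k]=\lambda n+o(n).
\]
So $g(V)=\lambda$.

In general, choose $s_*\in[0,\infty]$ with $\E(V-s_*)^+=\Phi(c_1)$. For $s<s_*$,
\[
 s\Prob(V>s)+\Phi(c_1)\le\E[V;V>s]\le c_1\Prob(V>s)^{2/3}+\Phi(c_1).
\]
Hence $\|\min(V,s_*)\|_{3,\infty}\le c_1$, and
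$g(V)\le g(\min(V,s_*))+\E(V-s_*)^+=\lambda+\Phi(c_1)$.
\end{proof}

\section{Case $\alpha=\alpha_c$ and average values}\label{crit}

Let $\sigma^2$ be the variance of $\tau_n$, and put
\[
 \theta=\frac{2\kappa\mu}{\sigma^2}=\frac32\cdot\frac{1-\alpha_*}{\alpha_*^2\,\sigma^2}.
\]
Bernoulli arrivals at rate $\alpha_*$ have $\theta=3/2$.

\begin{theorem}\label{th:crit}
Let the service times be i.i.d., and let $\E\tau_n^3<\infty$.
\begin{itemize}
\item[(a)] Suppose $t_c>1$ and $s^3\Prob(S>s)\to0$. If $\alpha=\alpha_*$ and $\theta>1$, a stationary state exists.
\item[(b)] For service times as in (a) and Bernoulli arrivals, for every $\epsilon>0$,
\[
 c(\alpha_*-\alpha)^{-1/2}\le\langle N\rangle\le\langle L\rangle\le C_\epsilon(\alpha_*-\alpha)^{-1/2-\epsilon}
 \qquad\text{as }\alpha\uparrow\alpha_* .
\]
At $\alpha=\alpha_*$, the moment $\langle L^s\rangle$, $s>0$, is finite if and only if $s<1/2$.
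\item[(c)] If $\alpha=\alpha_*$ and $\theta<1$, there is no stationary state.
\item[(d)] If $t_c<1$, $\E S^3<\infty$ and $\alpha=\alpha_c$, there is no stationary state.
\end{itemize}
\end{theorem}

Consider Bernoulli arrivals, and any i.i.d.\ service law with $\E S^3<\infty$ and $t_c\ne1$. By Theorems \ref{th:sat} and \ref{th:crit}, a stationary state exists exactly when
\[
 \alpha\le\alpha_*\quad(t_c>1),\qquad \alpha<\alpha_c\quad(t_c<1).
\]
This is the general form of \eqref{AY}.

The mechanism is that a queue of length $K$ takes about $\kappa/K$ less time per customer than an infinite one. We exploit this drift by Lamperti's method \cite{Lam}. First we show that the service times do not change the constant $\kappa$.

For an interval $I$ and a given width $K$, let
\[
 D_I(V)=\max_\pi\Big[\sum_{\text{contacts }i}V_i-\df(\pi)\Big],
\]
where the maximum is over paths in the strip with both ends in $I$, as for $Q_I$. This quantity increases with $I$, and $D_{\{i\}}=V_i$. If $I$ is partitioned into intervals $I'$, the replacement used for \eqref{sub} gives
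\begin{equation}\label{subD}
 \sum_{\text{contacts }i}V_i-\df(\pi)\le\sum_{I'\text{ touched}}D_{I'}(V).
\end{equation}
In particular $D_I$ is subadditive. We shall use Rosenthal's inequality for independent nonnegative variables:
\begin{equation}\label{ros}
 \Big\|\sum\zeta_i\Big\|_q\le C_q\Big(\sum\E\zeta_i+\big(\sum\E\zeta_i^q\big)^{1/q}\Big).
\end{equation}

\begin{lemma}\label{gain}
Let the service times be as in Theorem \ref{th:crit}(a), and fix $1\le q<3$ and $B<\infty$. Then $\|D_I(V)\|_q=o(|I|^{1/3})$ as $|I|\to\infty$, uniformly over the widths with $|I|\le BK^{3/2}$.
\end{lemma}

\begin{proof}
By subadditivity, it suffices to treat a block $J$ of level $k\to\infty$ with $|J|\le K^{3/2}$. Write $V=t\hat V$, where $t<1$ and $g(\hat V)=\lambda$. Fix a large integer $j$. Put $h=\ell_{k-j}^{1/3}$ and $V'=\hat V\one\{\hat V\le h\}$.

Let $I=\{0,\dots,n\}$ be a block of one of the levels $k-j,\dots,k-1$. Extending a path by geodesics to both ends of $I$, we get
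\[
 D_I(V')\le\hat V_0+G^{\hat V}(0,n)-\lambda n+3X_K(n).
\]
By \eqref{g} and Lemma \ref{est}(c), $\E D_I(V')\le C_0|I|^{1/3}$, with $C_0$ independent of $j$ and $k$.

Put $y=2C_0|I|^{1/3}$. Scan $I$ from the left, and close the current interval as soon as its $D(V')$ exceeds $y$. Each interval then has $D(V')\le y+h$. Given the earlier intervals, the next one is closed with probability at most $1/2$, by independence and Markov's inequality. Subadditivity now gives $\|D_I(V')\|_4\le C|I|^{1/3}$, again with $C$ independent of $j$ and $k$.

Set $\xi_I=\frac{t}{(1-t)j}D_I(V')$ on these $j$ levels, and $\xi_I=0$ on the others. Averaging \eqref{subD} over the $j$ levels, we find for every path that
\[
 t\sum_{\text{contacts }i}V'_i-\df(\pi)\le(1-t)\Big[\sum_{I\text{ touched}}\xi_I-\df(\pi)\Big].
\]
For large $j$, Proposition \ref{RG} yields $\|D_J(tV')\|_4\le C|J|^{1/3}/j$. Finally,
\[
 D_J(V)\le D_J(tV')+\sum_{i\in J}\hat V_i\one\{\hat V_i>h\}.
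\]
For fixed $j$, the last sum has $L^q$ norm $o(|J|^{1/3})$, by \eqref{ros} and $s^3\Prob(\hat V>s)\to0$. Let $k\to\infty$ and then $j\to\infty$.
\end{proof}

In the rest of this section we write $Y_k=k/\alpha-(A_k-A_0)$ for the centered arrival walk. It satisfies $\|\max_{k\le\ell}|Y_k|\|_3\le C\sqrt\ell$.

\begin{proof}[Proof of Theorem \ref{th:crit}(a) and (b)]
Put $\delta=1/\alpha-1/\alpha_*$. In (a) we have $\delta=0$. In (b) we take $\delta\ge0$ small, and all constants will be uniform in $\delta$. Fix $b$ with $2<b<\min(1+\theta,3)$, where $\theta$ is evaluated at $\delta=0$. Define
\[
 Z_n=\max_j\big[T(n,j)+\mu(n-j)\big]-A_n\quad(n\le\nu),\qquad Z_n=0\quad(n>\nu).
\]
For $n\le\nu$ we have $Z_n\ge W_n\ge1$. The visited cells in column $n$ have depth less than $Z_n/\mu$, and the entry site of customer $n$ is at most $Z_n$.

Condition on the data of the first $n$ customers, and let $Z_n=x$. We claim that, for $x$ above some $x_0$, there is $\ell=\ell(x)$ with
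\begin{equation}\label{drift}
 \E Z_{n+\ell}^b\le x^b-c\,\ell\,(x^{b-2}+\delta x^{b-1}),\qquad
 \E\max_{k\le\ell}Z_{n+k}^b\le Cx^b .
\end{equation}
Relabel so that $n=0$, and write $D_K$ for $D_{\{1,\dots,\ell\}}(V)$ in width $K$. Follow the path in (P2) from its last cell in column 0. Replace the piece between its first and last contacts in $\{1,\dots,k\}$ by a geodesic. This gives
\begin{equation}\label{Zk}
 Z_k\le\big(x-\delta k+Y_k+\Xi_K(k)+D_K\big)^+\qquad(1\le k\le\ell),
\end{equation}
provided that the visited cells in columns $0,\dots,k$ have depth less than $K$.

We shall take $\lfloor x\rfloor\le\ell\le Bx^{3/2}$ for a constant $B$. The largest visited depth grows by at most one per column, so \eqref{Zk} always holds with $K'=2\ell+2$. Thus $\max_kZ_k\le x+\Omega$, where
\[
 \Omega=\max_{k\le\ell}|Y_k|+\max_{k\le\ell}\Xi_{K'}(k)^++D_{K'},\qquad
 \|\Omega\|_q\le Cx^{4/5}\quad(q<3).
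\]
Here we used Lemma \ref{gain}, and Lemma \ref{est}(b) with a high moment to bound the maximum over $k$. This proves the second part of \eqref{drift}.

Suppose $\delta^2x\ge C_1$, where $C_1$ is a large constant, and take $\ell=\lfloor x\rfloor$. Then \eqref{Zk} gives $\|Z_\ell\|_b\le x-\delta\ell+C\sqrt x\le x-\delta\ell/2$. Since $\delta x\ge1$, the first part of \eqref{drift} follows.

Now suppose $\delta^2x<C_1$. Take $\ell=\lfloor Bx^{3/2}\rfloor$ and a small $\epsilon>0$, and let $K$ be the least even integer above $(1+\epsilon)x/\mu$. Using $q\in(\max(b,5/2),3)$, we get
\[
 \E[Z_\ell^b;\Omega>\epsilon x]\le Cx^{b-q/5}=o(\ell x^{b-2}).
\]
On $\{\Omega\le\epsilon x\}$, either $Z_\ell=0$ or \eqref{Zk} holds with this $K$. In both cases $Z_\ell\le|x'+\zeta|$, where
\[
 x'=x-\min(\delta\ell,\epsilon x),\qquad \zeta=Y_\ell+\Xi_K(\ell)+D_K .
\]
By Lemmas \ref{est} and \ref{gain}, $\|\zeta-Y_\ell\|_b=O(\sqrt x)$ and
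\[
 \E\zeta\le-\Big(\frac{\kappa\mu}{1+\epsilon}-\frac{C(p)}B-o(1)\Big)\frac\ell x .
\]
Hence $\E\zeta^2=(\sigma^2+o(1))\ell$ and $\E|\zeta|^b=O(x^{3b/4})=o(\ell x^{b-2})$. Taylor's formula gives
\[
 \E|x'+\zeta|^b\le x'^b+bx'^{b-2}\Big(x'\E\zeta+\frac{b-1}2\E\zeta^2\Big)+C\E|\zeta|^b .
\]
Our choice of $b$ means that $(b-1)\sigma^2/2<\kappa\mu$. So the expression in parentheses is at most $-c\ell$, if $\epsilon$ is small and $B$ and $x$ are large. Also $x'^b\le x^b-x^{b-1}(x-x')$, and $x-x'\ge c\delta\ell$ because $\delta\ell\le B\sqrt{C_1}\,x$. This proves \eqref{drift}.

When $0<Z_n\le x_0$, take a step of one customer. Then $\E Z_{n+1}^b\le C$, and the busy period ends with probability at least $\Prob(\tau_{n+1}>x_0)\ge c$. So the expected number of these steps is bounded. Summing \eqref{drift} over the successive steps, starting from $Z_1=S_1$, we obtain
\begin{equation}\label{sum}
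 \E\sum_{n\le\nu}\big(Z_n^{b-2}+\delta Z_n^{b-1}\big)\le C .
\end{equation}
In particular $\E\nu<\infty$, which is (a).

For (b), note that $L\le Z_n$ during $[A_n,A_{n+1})$. Averaging over a regeneration cycle gives $\langle L^s\rangle\le C\,\E\sum_{n\le\nu}Z_n^s$. By \eqref{sum} and H\"older's inequality, $\langle L^{b-2}\rangle\le C$ and $\langle L\rangle\le C\delta^{-(3-b)}$. Here $b$ can be arbitrarily close to $5/2$.

For the lower bounds, monotonicity reduces the problem to $S=1$, which is the case $\beta=1$ of \cite{AY}. There
\[
 \langle N\rangle=\frac{\alpha(1-\alpha)(p-2\alpha p+R)}{R(R-p+2(1-\alpha))},\qquad
 R=\sqrt{p(p-4\alpha(1-\alpha))}\asymp(\alpha_*-\alpha)^{1/2}.
\]
At $\alpha=\alpha_*$, the generating function in \cite[Sect.~4]{AY} gives $1-\langle y^L\rangle\sim c\sqrt{1-y}$ as $y\uparrow1$. Hence $\langle L^{1/2}\rangle=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:crit}(c) and (d)]
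For each large $x$ we shall find an integer $\ell=o(x^2)$, and a variable $\zeta$ and an event $E$ determined by the data of customers $1,\dots,\ell$, with two properties. First, on $E$, the inequality $W_0\ge x$ implies that these customers all find the chain occupied and that $W_\ell\ge x+\zeta$. Second, for a fixed $\theta'\in(0,1)$,
\begin{equation}\label{low}
 \Prob(E^c)=o(\ell/x^2),\quad \|\zeta\|_3\le C\sqrt\ell,\quad \E\zeta^2\ge c\ell,\quad
 -\frac{\theta'\E\zeta^2}{2x}\le\E\zeta\le0 .
\end{equation}

Let us see that this suffices. Put $x_1=(x+\zeta)^+\one_E$ and fix $b\in(1+\theta',2)$. We have $((1+y)^+)^b\ge1+by+\binom b2y^2-C|y|^3$ for all $y$. By \eqref{low}, the cubic term and the event $E^c$ both contribute $o(\ell x^{b-2})$. Hence, for $x$ above some $x_0$,
\[
 \E x_1^b\ge x^b,\qquad \E x_1^2\le x^2+C\ell .
\]
Condition on $\tau_2=1$ and $w(2,1)\ge2x_0$, so that $W_2\ge2x_0$. Starting from $2x_0$, iterate $x\mapsto x_1$ on successive groups of customers, and stop when $x\le x_0$. Every group except the last lies in the first busy period, and the last group has length $o(x^2)$.

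Suppose that $\E\nu<\infty$. A step leaves the chain above $x/2$ with probability at least $1/2$, and its group then lies in the busy period. So the expected total length of the groups is finite. The chain therefore stops almost surely and is bounded in $L^2$. Its $b$-th power is a uniformly integrable submartingale, which gives the contradiction $(2x_0)^b\le x_0^b$.

\emph{Construction for (c).} Take $\ell=\lfloor Bx^{3/2}\rfloor$, let $K$ be the largest even integer below $(1-\epsilon)x/\mu$, and put $\zeta=Y_\ell+\bar G_K(0,\ell)$. Let $\Xi^{(i)}$ be the copy of $\Xi_K$ from column $i-1$ to column $\ell$. When a geodesic from 0 to $\ell$ is about to enter column $i$, its clock exceeds $A_i$ by at least
\[
 x-\mu(K+2)+Y_i+\bar G_K(0,\ell)-\Xi^{(i)} .
\]
Let $E$ be the event that this is nonnegative for all $1\le i\le\ell$. Then (P1) gives the first property. By Lemma \ref{est}, $\Prob(E^c)=O(x^{-3/4})$, $\|\zeta-Y_\ell\|_3=O(\sqrt x)$ and
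\[
 0\ge\E\zeta\ge-\Big(\frac{\kappa\mu}{1-\epsilon}+\frac{C(p)}B+o(1)\Big)\frac\ell x .
\]
Since $\theta<1$, \eqref{low} holds for small $\epsilon$ and large $B$.

\emph{Construction for (d).} Here $g=g(V)>\lambda$. Put $\tilde G(u,v)=G^V(u,v)-g(v-u)$ and
\[
 e_n=G^V(0,2n)-G^V(0,n)-G^V(n,2n)\ge0 .
\]
Reroute an optimal path through $(n,n)$ between its two contacts nearest to $n$ on either side. This gives $e_n\le\max_{0\le u\le v\le2n}\bar G_\infty(u,v)+2X_\infty(2n)$. By Lemma \ref{est} with a high moment, $\|e_n\|_3\le Cn^{2/5}$.

For $\ell=2^k$, the variable $\tilde G(0,\ell)$ is the sum of the $\tilde G(i-1,i)$ and, for each $j<k$, of $2^{k-j-1}$ independent copies of $e_{2^j}$. Since $\E\tilde G(0,\ell)/\ell\to0$, we get
\[
 0\le-\E\tilde G(0,\ell)=\ell\sum_{j\ge k}2^{-j-1}\E e_{2^j}\le C\ell^{2/5}.
\]
The centered sum at level $j$ has $L^3$ norm at most $C2^{(k-j)/2+2j/5}$. Hence $\|\tilde G(0,\ell)\|_3\le C\sqrt\ell$. Splitting $[0,u]$ into dyadic intervals and using superadditivity, we also get
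\[
 \Big\|\max_{u\le\ell}\big(-\tilde G(0,u)\big)\Big\|_3\le C\sum_{j\le k}2^{(k-j)/3+j/2}\le C\sqrt\ell .
\]

Take $\ell=2^k\asymp x^{9/5}$ and $\zeta=Y_\ell+\tilde G(0,\ell)$. Then $|\E\zeta|=o(\ell/x)$ and $\E\zeta^2\ge\sigma^2\ell$. Let $E$ be the event that $\max_{i\le\ell}|Y_i|+\max_{u\le\ell}(-\tilde G(0,u))\le x/2$, and that consecutive contacts of an optimal path for $G^V(0,\ell)$ are at most $\sqrt x$ apart.

If $u<v$ are consecutive contacts, then $G^V(u,v-1)\le G(u,v)$. Compare both sides with $(g+\lambda)(v-u)/2$. Superadditivity and Cram\'er's bound control the left side, and Lemma \ref{est}(b) controls the right side. So the probability of this inequality decays faster than any power of $v-u$. It follows that $\Prob(E^c)\le C(\sqrt\ell/x)^3$, and \eqref{low} holds.

On $E$, when the optimal path is about to enter column $i$, its clock exceeds $A_i$ by at least $x/2-(2+g)\sqrt x>0$. Now (P1) gives the first property.
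\end{proof}

\section{Conclusion}\label{conc}

We have studied the parallel-update exclusive queueing process without assuming geometric service. The loss of capacity is bounded on both sides by a one-dimensional variational problem, in which a gap of $\ell$ customers costs a constant times $\ell^{1/3}$. For independent service times, the straight part of the critical line exists exactly when the weak third moment is finite. On the straight part, under the tail condition $s^3\Prob(S>s)\to0$, stability at full load and the exponent $1/2$ found in \cite{AY} persist for Bernoulli arrivals. Stability at full load is lost when the interarrival variance exceeds $3/2$ times its Bernoulli value.

The constants $c_1$ and $c_2$ do not match, so we have no exact formula for $\alpha_c$. We have not decided stability at full load for $\theta=1$, nor for $\theta>1$ at the corner $t_c=1$ or with tails of exact order $s^{-3}$.

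\appendix

\section{Stationary state of the strip}\label{appa}

Fix a finite even $K$. Take two independent walks on $\{0,\dots,K\}$, started at 0, with increment law $(1-a)a^k$, $k\ge0$. Let $(R_1,R_2)$ be these walks conditioned on
\begin{equation}\label{pair}
 R_2(x)\le R_1(x-1)\quad(1\le x\le K),\qquad R_1(K)=R_2(K).
\end{equation}
This law is invariant under the reversal $R_i(x)\mapsto R_{3-i}(K)-R_{3-i}(K-x)$.

Theorem 1.3 of \cite{BCY} concerns the strip with geometric weights of parameter $a^2$ inside and $a\gamma$ on its two edges. It states that the increments of the last-passage times along a row have, as a stationary law, the first marginal of two such walks reweighted by
\[
 \gamma^{\,2\max_x(R_2(x)-R_1(x-1))+R_1(K)-R_2(K)} .
\]
The exponent is nonnegative, and it vanishes exactly under \eqref{pair}. Letting $\gamma\to0$, we see that the law of $R_1$ is stationary for our strip.

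Let $\tilde R$ be an independent copy of $R$, and put $M=\max_{1\le x\le K}[R_1(x)-\tilde R_2(x-1)]$. We prove three estimates, in which the constants do not depend on $K$:
\begin{gather}
 \kappa_K:=\lambda-\E R_1(1)>0,\qquad K\kappa_K\to\kappa,\label{A1}\\
 \Prob(M\le s)\le C(s+1)^4/K^2\qquad(s\ge0),\label{A2}\\
 \big\|\max_{x\le K}\big(|R_i(x)-mx|-x/s\big)\big\|_q\le C_q\,s\qquad(s\ge1,\ i=1,2).\label{A3}
\end{gather}
Related integral formulas are given in \cite{Bar}.

Call walks $y_1>y_2>\cdots$ \emph{ordered} if $y_{i+1}(x)<y_i(x-1)$ at every step. By the Lindstr\"om--Gessel--Viennot formula, the probability of remaining ordered between given endpoints is the determinant of the transition probabilities. Let $z_n(d)$ be the probability that two walks at initial distance $d$ remain ordered for $n$ steps and end at distance 1. Fourier inversion gives
\[
 z_n(d)=\frac2\pi\int_0^\pi\sin(d\omega)\sin\omega\;\phi^n\,d\omega,\qquad
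 \phi=\frac{(1-a)^2}{1-ay+a^2},\quad y=2\cos\omega .
\]
Let $\langle\cdot\rangle_K$ be the average with density proportional to $\phi^K\sin^2\omega$. Put $\chi_d=\sin(d\omega)/\sin\omega$ and $b_d=z_K(d)/z_K(1)=\langle\chi_d\rangle_K$. Note that $|\chi_d|\le d$. Laplace's method gives
\[
 z_K(1)\asymp K^{-3/2},\qquad K\langle1-\phi\rangle_K\to\tfrac32,\qquad \langle(2-y)^2\rangle_K\le CK^{-2}.
\]

\emph{Proof of \eqref{A1}.} We have $\Prob(R_1(1)=k)=(1-a)^2a^kz_{K-1}(k+1)/z_K(1)$. Differentiating $\sum_ka^k\chi_{k+1}=1/(1-ay+a^2)$ with respect to $a$, we find
\[
 \E R_1(1)=\frac{1+a}{1-a}\langle\phi\rangle_K-1,\qquad\text{so}\qquad
 \kappa_K=\frac{1+a}{1-a}\langle1-\phi\rangle_K .
\]

\emph{Proof of \eqref{A2}.} For an integer $s\ge0$, the event $M\le s$ says that the four walks
\[
 \tilde R_1+s+3,\quad \tilde R_2+s+2,\quad R_1+1,\quad R_2
\]
are ordered. They end at $(u+1,u,v+1,v)$ for some $u>v+1$. The corresponding determinant is symmetric in $u,v$, and it vanishes for $|u-v|\le1$. So we may take half the sum over all $u,v$. Laplace expansion along the first two columns then gives a Pfaffian, as in \cite{Ste}:
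\[
 \Prob(M\le s)=1-b_{s+2}^2+b_{s+1}b_{s+3}.
\]
This also holds for $s=-1$. Put $d=s+1$, and let primes refer to an independent copy of $\omega$. Using $\chi_{d-1}+\chi_{d+1}=y\chi_d$ and the Christoffel--Darboux identity, we obtain
\begin{align*}
 \Prob(M=s)&=b_d(b_d+b_{d+2})-b_{d+1}(b_{d-1}+b_{d+1})\\
 &=\tfrac12\big\langle(y'-y)(\chi_d\chi'_{d+1}-\chi'_d\chi_{d+1})\big\rangle_K
 =\tfrac12\Big\langle(y-y')^2\sum_{k=1}^d\chi_k\chi'_k\Big\rangle_K\le\frac{Cd^3}{K^2}.
\end{align*}
Summing over $s$ gives \eqref{A2}.

\emph{Proof of \eqref{A3}.} An admissible trajectory on $[0,K/2]$ ending at $(k_1,k_2)$ has probability
\[
 (1-a)^Ka^{k_1+k_2}\frac{z_{K/2}(k_1-k_2+1)}{z_K(1)}\le C\,(1-a)^Ka^{k_1+k_2}(k_1-k_2+1).
\]
Without the factor $C$, the right-hand side is the law of the RSK shapes of two independent walks $R^0_1,R^0_2$ \cite{OC}. These shapes $(k_1(x),k_2(x))$ satisfy
\[
 k_1(x)=\max_{1\le j\le x}\big[R^0_1(j)+R^0_2(x)-R^0_2(j-1)\big],\qquad k_1+k_2=R^0_1+R^0_2 .
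\]
Hence $|k_i(x)-mx|\le m+5\max_{j\le x,\,i'}|R^0_{i'}(j)-mj|$. For $s\ge1$, the exponential martingale inequality gives
\[
 \Prob\Big(\sup_j\big(|R^0_i(j)-mj|-j/s\big)>t\Big)\le2e^{-ct/s}.
\]
This proves \eqref{A3} for $x\le K/2$. For $x>K/2$, the increment $R_i(x)-R_i(K/2)$ is the difference of two values of a reversed walk at times at most $K/2$. Apply the bound three times, with $3s$ in place of $s$.

\medskip
We now make the strip stationary in both directions. Take rows $j_0<j_1$ at distance more than $K$ below and above all cells under consideration. A \emph{crossing} is a path in the strip from row $j_0$ to row $j_1$, with a single cell in each of these two rows. Give the cell $(j_0+x,j_0)$ the weight $R_1(x)$, and the cell $(j_1+K-x,j_1)$ the weight $\tilde R_1(x)$, independently of $w$. Let $\Gamma$ be the largest total weight of a crossing. Let $F(z)$ and $F'(z)$ be the largest weights of an initial piece ending at $z$ and of a final piece starting at $z$. Put $H(v)=F(v,v)$ and $H'(v)=F'(v,v)$.

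By stationarity, $x\mapsto F(v+x,v)-H(v)$ has the law of $R_1$. In particular $\E[H(v+1)-H(v)]=\lambda-\kappa_K$. By rotating the strip and using the reversal symmetry, $x\mapsto H'(v)-F'(v+x,v)$ has the law of $R_2$. Define
\[
 \Delta(v)=\Gamma-H(v)-H'(v),\qquad M(v)=\Gamma-H(v-1)-H'(v).
\]
Then $0\le\Delta(v)\le M(v)$, and $\Delta(v)$ is the loss caused by forcing a contact at $v$. Decomposing crossings at their step from row $v-1$ to row $v$, we see that $M(v)$ has the law of $M$. By \eqref{A3} with $s=\sqrt K$,
\begin{equation}\label{osc}
 \big\|\max_x|R_i(x)-mx|\big\|_q\le C_q\sqrt K,\qquad \E\Delta(v)\le C\sqrt K .
\end{equation}

\section{Derivation of Lemma \ref{est}}\label{appb}

We first show that, uniformly in $K$,
\begin{equation}\label{H}
 \big\|(H(n)-H(0)-\lambda n)^+\big\|_q\le C_qn^{1/3}.
\end{equation}
We use an identity of Rains \cite{Rai}, derived by a change of measure as in \cite{EJS}.

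Fill the square $\{1,\dots,n\}^2$ with independent geometric weights of parameter $a^2$, equal to $w$ below the diagonal. Add geometric weights of parameter $ae^{h}$ on row 0 and $ae^{-2h}$ on column 0, and the weight 0 at the origin. Here $h=h_0n^{-1/3}$, with $h_0>0$ and $ae^{2h_0}<1$. Let $\hat G$ be the unrestricted last-passage time from $(0,0)$ to $(n,n)$.

Changing the parameter of row 0 to $ae^{2h}$ gives the stationary corner growth model \cite{Sep}. In that model the increments along column $n$ are independent and geometric with parameter $ae^{-2h}$. With $f(h)=-\log(1-ae^h)$, the change of measure gives
\[
 \log\E e^{h\hat G}=n\big[f(2h)-f(h)+f(-h)-f(-2h)\big]=n\big(\lambda h+O(h^3)\big).
\]
Let $P(x)$ be the last-passage time from $(x,1)$ to $(n,n)$, including both ends. The weights on row 0 have mean $f'(h)\ge m+c_0n^{-1/3}$, for some $c_0\in(0,1]$. Applying Jensen's inequality to these weights, we get
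\[
 \E e^{hU}\le C,\qquad U=\max_{1\le x\le n}\big[P(x)+(m+c_0n^{-1/3})x\big]-\lambda n .
\]
Moreover,
\[
 H(n)-H(0)-\lambda n\le U+\max_x\big[F(x,0)-H(0)-(m+c_0n^{-1/3})x\big].
\]
Together with \eqref{A3}, this proves \eqref{H}. Since $G(1,n)\le P(1)$, the first bound in (b) follows as well.

The reflection $(i,j)\mapsto(j+K,i)$ preserves the strip and turns columns into rows. So we may define $\Xi_K(n)$ with rows instead of columns. It is then at most
\[
 H(n)-H(0)-\lambda n+\sum_{v\in\{0,n\}}\max_x|F(v+x,v)-H(v)-mx| .
\]
By \eqref{osc} and \eqref{H}, this gives the bounds on $\Xi_K$ in (a) and (b).

The upper bound on $\E\bar G_K$ follows from $G_K(0,n)\le H(n)-H(0)$. For the lower bound, regard the depth of a path as a function of $i+j$. An optimal initial piece ending at $(n,n)$ must meet an optimal final piece starting at $(0,0)$. Exchanging their parts at a common cell gives $G_K(0,n)+\Gamma\ge H(n)+H'(0)$, that is,
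\[
 G_K(0,n)\ge H(n)-H(0)-\Delta(0).
\]
By \eqref{osc}, this completes the proof of (a).

For (c), first let $n\le K^{3/2}$. Apply (a) to the least even width which is at least $n^{2/3}$. By monotonicity in the width and by (b), we obtain $\E\bar G_K(0,n)^-\le Cn^{1/3}$.

Divide $[0,kn]$ into $k$ equal intervals. Any subinterval consists of some of these and at most two partial ones. Superadditivity and \eqref{ros} give
\[
 \|X_K(kn)\|_q\le C_qk^{1/q}\|X_K(n)\|_q+C_qkn^{1/3},
\]
with $C_q$ independent of $k$. We may assume $q>3$. Choose $k$ with $C_qk^{1/q}\le k^{1/3}/2$, and iterate from $X_K(1)\le\lambda$. Since $X_K(n)$ increases with $n$, this proves (c) for $n\le K^{3/2}$. For larger $n$, divide $[0,n]$ into at most $CnK^{-3/2}$ intervals of length at most $K^{3/2}$, and add the bounds. \qed

\section{Derivation of Lemma \ref{nocontact}}\label{appc}

Let $K_0$ be the largest even integer below $(\ell/B)^{2/3}$, where $B$ will be chosen large. In this appendix $H,H',\Delta$ and $M$ refer to the strip of width $K_0$, while geodesics refer to the width $K$. We take $\ell$ large after fixing all other parameters.

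\emph{Step 1: long geodesics reach depth $K_0$.} Put $n_0=\lceil B_0K_0^{3/2}\rceil$, with $B_0=B_0(p)$ large and $B\ge2B_0$. Then $n_0\le\ell$. By Lemma \ref{est}, the nonnegative variable $G_K(0,n_0)-G_{K_0}(0,n_0)$ has mean at least
\[
 \kappa_{K_0}n_0-Cn_0^{1/3}\ge\sqrt{K_0},
\]
and second moment at most $CK_0$. So it is positive with probability at least $c(p)>0$.

Call an interval $[in_0,(i+1)n_0]$ \emph{wide} if $G_K>G_{K_0}$ across it. These events are independent. Hence, except with probability at most $CrBe^{-cB}$, every subinterval of $[0,r\ell]$ of length $\ell$ contains a wide interval. Fix $B$ so that this probability is less than $\epsilon/2$.

A geodesic $\pi$ over an interval which contains a wide one must reach depth $K_0$. To see this, take a geodesic $\pi'$ across the wide interval. There, replace $\pi$ by the pointwise deeper of the two paths, and $\pi'$ by the shallower. The total weight is unchanged, so the shallower path is again a geodesic. It must reach depth $K_0$, because the interval is wide. Therefore so does $\pi$.

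\emph{Step 2: comparison with crossings.} On the event of Step 1, we claim that
\begin{equation}\label{cmp}
 G_K(u,u')-G_K(u,v)-G_K(v,u')\ge\Delta(v)
\end{equation}
for all triples in the lemma. Let $\pi$ be the concatenation of geodesics from $u$ to $v$ and from $v$ to $u'$. Consider the part of $\pi$ from its last cell of depth $K_0$ before $(v,v)$ to its first such cell afterwards. An optimal crossing meets this part both before and after $(v,v)$, possibly at $(v,v)$ itself. Exchange the pieces strictly between two such meeting cells.

The new crossing has a contact at $v$, so it has lost at least $\Delta(v)$. The new path from $u$ to $u'$ has gained at least as much. Indeed, the weights of the two strips agree below depth $K_0$, and those of the wider strip are not smaller at depth $K_0$. This proves \eqref{cmp}.

\emph{Step 3: $\Delta$ is nowhere small.} Let $\rho>0$ be small, and put
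\[
 n_1=\lceil\rho^3K_0^{3/2}\rceil,\qquad s=\rho^{4/5}\sqrt{K_0}.
\]
For $i<v\le i+n_1$ we have $H(v)\le H(i+n_1)-G_{K_0}(v,i+n_1)$ and $H'(v)\le H'(i+1)-G_{K_0}(i+1,v)$. Therefore
\[
 M(i+1)-\Delta(v)\le O_i:=H(i+n_1)-H(i)-\lambda(n_1-1)+2X^{(i)},
\]
where $X^{(i)}$ is the copy of $X_{K_0}(n_1)$ on $[i,i+n_1]$.

By \eqref{H} and Lemma \ref{est}(c), $\|O_i^+\|_{20}\le C\rho\sqrt{K_0}$. Hence $\Prob(O_i>s)\le C\rho^4$. By \eqref{A2}, $\Prob(M(i+1)\le2s)\le C\rho^{16/5}$. At most $CrB\rho^{-3}$ intervals of length $n_1$ cover $[1,r\ell]$, so
\[
 \Prob\Big(\min_{1\le v\le r\ell}\Delta(v)\le s\Big)\le CrB\rho^{1/5}.
\]
Choose $\rho$ so that this is less than $\epsilon/2$. Then $s\ge\eta\ell^{1/3}$ for some $\eta>0$, and \eqref{cmp} completes the proof. \qed

\end{document}
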